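# Neither Alphabetical nor Contribution: The Only Scale-Free Credit Scheme That Guarantees Stability in the Academic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the academic game of Ackerman and Brânzei, researchers write papers alone or in pairs, and a paper of total effort $w$ is worth $w^d$, for a fixed $d>1$. When everyone has a single project, alphabetical ordering always admits a pairwise stable outcome. Does this guarantee survive when researchers have several projects? If not, would a more accurate division of credit do better?

We consider all schemes that divide the whole value of a paper as a function of its authors' relative efforts, without assuming continuity or monotonicity. Under the stability notion of the original game, in which an abandoned co-author retaliates, exactly one such scheme always admits a stable outcome. It gives each author what she would have earned alone, plus half of the surplus. Every other scheme fails in a game with at most five agents. This includes alphabetical ordering, contribution-based ordering and, unless $d=2$, credit exactly proportional to effort. As a consequence, we determine exactly how much free riding a scheme of this kind must permit in order to guarantee stability.

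## 1 Introduction

A convention for dividing credit affects who is willing to work with whom. A basic requirement on a convention is that collaborations can settle: there should be some assignment of effort to projects that no researcher, and no pair of researchers, wants to abandon.

Ackerman and Brânzei [1] introduced the *academic game* to compare the two common conventions. For agents with one project each, they prove that alphabetical ordering always meets this requirement, and they give one example in which contribution-based ordering does not. They trace free riding to the use of a fixed split of credit, and exhibit games with several projects in which authors eliminate it by taking turns as first author. They close by asking which credit scheme a community should adopt.

These results suggest several improvements. Is alphabetical ordering still stable when agents have several projects? Is taking turns a general remedy? Could a community have both fairness and stability by crediting each author with her exact percentage of the work? Our goal is to determine how far such improvements can go.

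### 1.1 Our Contributions

We allow an author's share of a two-author paper to be an arbitrary function of her fraction of the effort, provided the two shares sum to one. Such schemes are *scale-free*: they do not depend on the unit in which effort is measured.

Our main result (Theorem 2) is that, for each $d>1$, exactly one of these schemes guarantees pairwise stability when agents can have several projects. It gives an author who supplies a fraction $p$ of the effort the share

$$s^*(p)=\frac{1+p^d-(1-p)^d}{2}.$$

This is the Shapley value [8] of the individual paper. Under it, a greedy algorithm finds a stable outcome. For every other scheme we construct a game with at most five agents that has no stable outcome.

The theorem gives an exact lower bound on free riding. A scale-free scheme that guarantees stability has worst-case free riding index $\max_p(s^*(p)-p)$. This is zero only when $d=2$, and it tends to $1/2$ as $d$ grows. We also show that letting authors choose their order does not restore the guarantee, even for three identical agents.

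For agents with one project each, we extend the example of [1] to every contribution-based ordering and every $d>1$, and find the exact number of agents needed.

### 1.2 Related Work

The closest characterizations concern other games. Chen, Roughgarden, and Valiant [4] and Gopalakrishnan, Marden, and Wierman [7] show that generalized weighted Shapley values are the only rules that guarantee pure Nash equilibria in cost sharing games. Pycia [9] shows, under regularity conditions, that the sharing rules guaranteeing stable disjoint coalitions are those given by Nash bargaining. Alcalde-Unzu et al. [2] derive stability from a solidarity axiom. Like [4, 7, 9], we extract a consistency condition on the rule from instances with no equilibrium.

Those necessity proofs can choose the agents' action sets or the value of each coalition. In the academic game, any two agents may collaborate and the reward function is fixed, so only the budgets can be chosen. This restriction matters: with one project per agent, alphabetical ordering, proportional credit, and $s^*$ all guarantee stability. Most of our work goes into controlling unintended collaborations under a scheme about which nothing is assumed.

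Anshelevich, Bhardwaj, and Hoefer [3] prove existence results for several unequal sharing rules in matching and contribution games. Our existence proof adapts the greedy argument of Farrell and Scotchmer [5] to bundles of projects. The use of odd preference cycles to rule out stable matchings goes back to Gale and Shapley [6].

## 2 Model

We use the game of [1], without a conference tier. Each agent owns a finite set of *coins* with positive weights, representing units of effort. Budgets are *indivisible* if every agent has one coin, and *discrete* in general. A project uses either one coin or two coins with different owners. A project of total weight $w$ has reward $w^d$, where $d>1$ is fixed. A sole author receives the whole reward.

### 2.1 Credit Schemes

**Definition 1.** A (scale-free) *credit scheme* is a function $s:(0,1)\to[0,1]$ with $s(p)+s(1-p)=1$. In a project with coins of weights $x$ and $y$, the owner of $x$ receives $s\big(\tfrac{x}{x+y}\big)(x+y)^d$.

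Alphabetical ordering is $s\equiv\frac12$. Contribution-based ordering has $s(p)=\phi$ for $p>\frac12$, where $\frac12<\phi<1$. The *fair* scheme is $s(p)=p$. Definition 1 treats equal contributors equally, whereas [1] breaks such ties by name. Section 3 covers that convention.

Define the *surplus* of a joint project and the *gain* of the owner of $x$ by

$$\sigma(x,y)=(x+y)^d-x^d-y^d,\qquad g(x,y)=s\Big(\frac{x}{x+y}\Big)(x+y)^d-x^d .$$

Both functions are homogeneous of degree $d$, and $g(x,y)+g(y,x)=\sigma(x,y)$. The surplus is positive, symmetric, and increasing in each argument, and $\sigma(1,t)/t\to d$ as $t\to0$. We write

$$G=g(1,1)=2^{d-1}-1>0.$$

The scheme $s^*$ is the unique scheme with $g(x,y)=g(y,x)=\sigma(x,y)/2$ for all $x,y$. We call it the *equal-surplus scheme*.

### 2.2 Coalition Structures

A *coalition structure* is a partition of the coins into projects. Let $u_i$ be the sum of agent $i$'s gains from her joint projects. It differs from her total credit by a constant. The *relationship* between two agents is the set of their joint projects.

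In a *deviation*, one or two agents drop some of their projects, and two deviators may rematch their coins with each other. Reactions are *sensitive*, as in [1]: a non-deviator who loses a project drops all her projects with the deviators, and the other agents keep theirs.

**Definition 2.** A coalition structure is *pairwise stable*, or simply *stable*, if no deviation makes all the deviators strictly better off.

An agent can end one relationship without affecting her others. Hence:

> **(R)** In a stable structure, each relationship gives both parties a nonnegative total gain.

**Example 1.** Alphabetical ordering can fail with five coins. Let $d=2$, and give agents 1, 2, 3 the coins $\{100,30\}$, $\{102,2\}$, $\{101\}$. Every joint project involving $30$ or $2$ gives its heavier coin a negative gain, so only six structures satisfy (R).

| | Joint projects | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|---|
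| $CS_1$ | none | 0 | 0 | 0 |
| $CS_2$ | $\{100,2\},\{30,102\}$ | 3014 | 3506 | 0 |
| $CS_3$ | $\{100,102\}$ | 10402 | 9998 | 0 |
| $CS_4$ | $\{100,101\}$ | 10200.5 | 0 | 9999.5 |
| $CS_5$ | $\{102,101\}$ | 0 | 10200.5 | 10403.5 |
| $CS_6$ | $\{100,102\},\{30,2\}$ | 10014 | 10506 | 0 |

Agents 2 and 3 deviate from each of the first four structures to $CS_5$. Agents 1 and 2 deviate from $CS_5$ to $CS_6$, where agent 1 pays for the large collaboration with a gift authorship on a small paper. Agents 1 and 3 deviate from $CS_6$ to $CS_4$. ∎

## 3 Indivisible Budgets

With one coin per agent, alphabetical ordering guarantees stability [1]. So does the fair scheme: the credit $x(x+y)^{d-1}$ increases with $y$, so pairing agents in decreasing order of weight is stable. We show that no contribution-based ordering has this guarantee. In this section, ties for first authorship are broken by name.

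**Theorem 1.** *Let $d>1$ and $\frac12<\phi<1$. Put*

$$L=\max\{1,\,(1-\phi)^{-1/d}-1\},\qquad U=(\phi^{-1/d}-1)^{-1},$$

*and let $k$ be the least positive integer with $L^{k+1}<U^k$. Under contribution-based ordering with indivisible budgets, every game with at most $2k$ agents has a stable structure, and some game with $2k+1$ agents of distinct weights has none.*

*Proof.* Let $\alpha=\phi^{1/d}$ and $\beta=(1-\phi)^{1/d}$. Since $\alpha>\beta$ and $\alpha+\beta>1$, we have $L<\alpha/\beta<U$, so $k$ exists.

Call a pair of agents *profitable* if both gain strictly from a joint project. If their weights have ratio $r>1$, this means $\alpha(1+r)>r$ and $\beta(1+r)>1$, that is, $L<r<U$. If $L>1$, a pair of equal weights is not profitable.

The graph of profitable pairs has no odd cycle of length $2j+1<2k+1$. Indeed, such a cycle requires $k\ge2$, and hence $L>1$. Traversed in a suitable direction, it has at least $j+1$ steps that increase the weight and at most $j$ that decrease it. This gives $L^{j+1}<U^j$, contrary to the choice of $k$.

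With at most $2k$ agents the graph is therefore bipartite. Every bipartite instance has a stable matching [6], obtained after breaking preference ties arbitrarily. Only profitable pairs can deviate from it, so it is a stable structure.

For the counterexample, choose $r>L$ with $r<\alpha/\beta$ and $r^{(k+1)/k}<U$, such that none of $r^{1/k},\dots,r^{2k/k}$ equals $L$ or $U$. Give agent $j\in\{0,\dots,2k\}$ the weight $r^{j/k}$, and let her *successor* be $j+k+1 \pmod{2k+1}$. This defines a cycle through all agents. Its weight ratios are $r$ and $r^{(k+1)/k}$, so its edges are profitable. A profitable chord would create a shorter odd cycle. By the choice of $r$, every other pair thus gives one of its members a negative gain.

Every agent strictly prefers her successor to her predecessor. An agent $j<k$ is second author with both, an agent $j>k$ is first author with both, and in either case the successor is heavier. Agent $k$ compares $\phi(1+r)^d$ with $(1-\phi)(r+r^2)^d$, and the first is larger because $r<\alpha/\beta$.

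A stable structure can use only edges of the odd cycle, so some agent works alone. She and her predecessor deviate. ∎

When $d\ge2$, three agents suffice, since $\beta^2\ge1-\phi$ gives $(1-\beta)^2/\beta^2<(1-\beta^2)/\beta^2\le\phi/(1-\phi)<U$. For fixed $\phi$ and $d\to1$, both $L$ and $U$ tend to $\phi/(1-\phi)>1$, so the smallest counterexample becomes arbitrarily large.

## 4 Discrete Budgets

We now allow several coins per agent and prove the main result.

**Theorem 2.** *Fix $d>1$ and a scale-free credit scheme $s$. The following are equivalent.*

1. *Every academic game with discrete budgets has a pairwise stable structure.*
2. *Every such game with at most five agents has one.*
3. *$s=s^*$.*

Clearly 1 implies 2. Theorem 3 below shows that 3 implies 1. Theorems 4 and 5 show that 2 implies 3, according to whether or not $s$ is continuous at $\frac12$.

### 4.1 Stability of the Equal-Surplus Scheme

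**Theorem 3.** *Under $s^*$, every game has a stable structure. One can be found with polynomially many arithmetic operations, comparisons, and evaluations of the reward function.*

*Proof.* For a set $P$ of joint projects, let $\sigma(P)$ be its total surplus. While two agents have unused coins, choose a pair of agents and a matching $P$ between their unused coins that maximize $\sigma(P)$, and form these projects. Each round takes one maximum-weight bipartite matching computation per pair. Since surpluses are positive, a round exhausts the coins of one of the two agents, so no pair is chosen twice.

All gains are positive, so no agent deviates alone. Suppose that $i$ and $j$ both improve by a deviation that leaves them with the relationship $Q$, which must be nonempty. Let $\mathcal R$ consist of their old relationship, if any, and the relationships they lose with other agents. Because reactions are sensitive, each of the latter is lost in full.

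Every coin of $Q$ was either left unused by the algorithm or belonged to a member of $\mathcal R$. If $\mathcal R$ were empty, the algorithm would not have stopped. Let $P$ be the member of $\mathcal R$ formed first. At that time all coins of $Q$ were unused, so $\sigma(Q)\le\sigma(P)$. A deviator who was a party to $P$ loses at least $\sigma(P)/2$ and receives $\sigma(Q)/2$. She does not improve, a contradiction. ∎

### 4.2 Discontinuous Schemes and Rotations

If nearly equal efforts can earn substantially different credit, then co-authors can transfer credit to each other at almost no cost. An agent who is left out can use such transfers to outbid a rival.

**Theorem 4.** *If $s$ is not continuous at $\frac12$, then some game with three agents and identical budgets has no stable structure.*

*Proof.* Call $h(x,y)=g(x,y)-\sigma(x,y)/2$ the *transfer* to the owner of $x$. Then $h(x,y)=-h(y,x)$, and $h(1,t)=(s(p)-s^*(p))(1+t)^d$ for $p=1/(1+t)$. Hence

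$$\eta:=\limsup_{t\to1}h(1,t)=\limsup_{t\to1}|h(1,t)|$$

is positive and finite. Let $t\to1$ along a sequence with $h(1,t)\to\eta$. All $o(1)$ terms refer to this sequence. The number of coins will be fixed, so these terms are uniform over coalition structures.

*Available transfers.* Suppose two agents each own the coins $1,t,\dots,t^{m-1}$, with $m$ odd. For odd $j\le m$, match the first agent's $t^a$ with the second's $t^{a+1}$ for $0\le a<j-1$, and the first agent's $t^{j-1}$ with the second's $1$. Split the remaining exponents into consecutive pairs and match each pair crosswise.

The crosswise transfers cancel up to $o(1)$, so the total transfer to the first agent is within $\eta+o(1)$ of $(j-1)\eta$. The agents can also exchange roles. Consequently:

> **(T)** Every number of absolute value at most $(m-1)\eta$ is within $2\eta+o(1)$ of the total transfer of some perfect matching between the two sets of coins.

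*The game.* Choose, in order, $\lambda\in(0,1)$, an odd $q$, and an odd $k$ such that

$$\sigma(1,\lambda)\le \frac G2,\qquad 2\eta\lambda^d<\frac{G}{12},\qquad (q-1)\lambda^d\ge3,\qquad (k-1)\eta\ge \frac{k\eta}{2}+3q\,2^{d-1}+G .$$

Each of the three agents owns the *heavy* coins $1,t,\dots,t^{k-1}$ and the *light* coins $\lambda,\lambda t,\dots,\lambda t^{q-1}$. Assign the price $G$ to a heavy coin and $\lambda^dG$ to a light coin, so that each budget has price $V=(k+q\lambda^d)G$.

Take any structure, and label the agents so that $u_1\le u_2\le u_3$. The surplus of each project is at most the price of its coins plus $o(1)$. Since $3k$ is odd, some heavy coin is alone or paired with a light coin, and that project falls short of its price by at least $G/2-o(1)$. Thus $u_1+u_2+u_3\le3V-G/2+o(1)$, and so

$$u_1+u_2\le 2V-G/3+o(1).$$

Put $T_0=\max\{0,u_2-V\}$. The last inequality, together with $u_1\le u_2$ when $T_0=0$, gives

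$$u_2\le V+T_0,\qquad u_1\le V-T_0-G/6+o(1). \tag{1}$$

We next bound $T_0$. Agents 2 and 3 have at most $k$ projects with agent 1 that use two heavy coins, and gain at most $G+\eta+o(1)$ from each. They have at most $3q$ other projects with her, each of reward at most $2^d$. Their projects with each other yield at most their price plus $o(1)$. Hence $u_2+u_3\le 2V+k\eta+3q\,2^d+o(1)$. Since $u_2\le u_3$, the choice of $k$ gives $T_0+G/12\le(k-1)\eta$ for $t$ close to $1$.

*The deviation.* Agents 1 and 2 drop all their projects. By (T), they can match their heavy coins so that the transfer to agent 2 is within $3\eta$ of $T_0+G/12$. As $3\eta\le(q-1)\eta\lambda^d$, we can apply (T), scaled by $\lambda^d$, to correct this error with the light coins. The total transfer $T$ then satisfies

$$|T-T_0-G/12|\le2\eta\lambda^d+o(1).$$

Agent 2 gains $V+T+o(1)$ and agent 1 gains $V-T+o(1)$. By (1) and $2\eta\lambda^d<G/12$, both strictly improve once $t$ is far enough along the sequence. ∎

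The same construction limits the rotations of [1]. It also covers communities in which several conventions coexist.

**Corollary 1.** *Let $\Phi\subseteq[\frac12,1]$ be finite, with $\max\Phi>\frac12$. Suppose the authors of each joint project may freely choose their order and a first-author share $\phi\in\Phi$. Then some game with three identical agents and two coin sizes has no stable structure.*

*Proof.* Take $t=1$ and $\eta=(\max\Phi-\frac12)2^d$. In a project with two coins of weight $w$, every available transfer has absolute value at most $\eta w^d$, and both $\pm\eta w^d$ are available. So (T) and all the bounds above hold. ∎

### 4.3 Schemes Continuous at Equal Contribution

**Theorem 5.** *Suppose $s$ is continuous at $\frac12$, and every game with at most five agents and at most three coins per agent has a stable structure. Then $s=s^*$.*

We assume these hypotheses throughout this subsection. The idea is to let three agents compete for a very valuable collaboration that has room for only two of them. Using large coins, we arrange that having agent $a$ as a partner carries any prescribed bonus $m_a$. The excluded agent will then offer any small project to win a place, and stability requires that her offers be refused.

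The next lemma makes this precise. Its proof is in the appendix.

**Lemma 1.** *Let each of the agents $a=1,2,3$ own at most one side coin $x_a$, and let $m_1,m_2,m_3$ be real numbers. There are an ordering $(i,j,\ell)$ of the agents and a set of at most one joint project on the side coins, giving gains $v_1,v_2,v_3$, such that:*

*(a) if $\ell$ takes part in the project, then both its authors have nonnegative gains;*

*(b) $m_j+v_i\ge m_\ell+g^+(x_i,x_\ell)$ and $m_i+v_j\ge m_\ell+g^+(x_j,x_\ell)$.*

*Here $g^+=\max\{g,0\}$, and $g^+=0$ if one of the coins is absent.*

We use it to show in turn that gains are nonnegative, positive, and equal.

**Lemma 2.** *For all $x,y>0$, we have $0\le g(x,y)\le\sigma(x,y)$.*

*Proof.* It suffices to prove the lower bound. Suppose $g(x,y)<0$, and choose $0<2\varepsilon<-g(x,y)$. Then $g(y,x)>2\varepsilon$. Apply Lemma 1 with $x_1=x$, $x_2=y$, no third coin, and $(m_1,m_2,m_3)=(0,2\varepsilon,\varepsilon)$. If $\ell\ne3$, then (a) rules out the side project. In every case, (b) gives a false inequality.

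- If $\ell=1$, agent 2 requires $\varepsilon\ge g(y,x)$.
- If $\ell=2$, agent 3 requires $0\ge2\varepsilon$.
- If $\ell=3$ and there is no side project, agent 2 requires $0\ge\varepsilon$.
- If $\ell=3$ and there is a side project, agent 1 requires $2\varepsilon+g(x,y)\ge\varepsilon$. ∎

For a triple of weights $(x_1,x_2,x_3)$, with indices modulo 3, define the forward and backward gains

$$f_a=g(x_a,x_{a+1}),\qquad b_a=g(x_a,x_{a-1}).$$

**Lemma 3.** *Suppose $\mu_1+\mu_2+\mu_3=0$ and $\mu_a>b_a-f_a$ for all $a$. Then some $i$ has $\mu_i\ge b_i$ and $\mu_{i+1}\le0$.*

*Proof.* Choose bonuses with $m_{a+1}-m_{a-1}=\mu_a$ and apply Lemma 1. By the symmetry between $i$ and $j$, we may assume $j=i+1$ and $\ell=i-1$. Then (b) reads

$$\mu_i+v_i\ge b_i,\qquad v_j\ge\mu_j+f_j .$$

The second inequality gives $v_j>b_j\ge0$, so the side project must be between $j$ and $\ell$. Hence $v_j=f_j$ and $v_i=0$, and the claim follows. ∎

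**Lemma 4.** *For all $x,y>0$, we have $g(x,y)>0$.*

*Proof.* We first show that, for every triple,

$$b_3=0,\quad f_1>0,\quad b_2+\max\{0,b_1-f_1\}<f_2\quad\Longrightarrow\quad b_1=0. \tag{2}$$

If instead $b_1>0$, choose $\mu_1$ with $\max\{0,b_1-f_1\}<\mu_1<\min\{b_1,f_2-b_2\}$. Then choose $\mu_3>0$ so small that $\mu_2=-\mu_1-\mu_3>b_2-f_2$. The hypotheses of Lemma 3 hold. Its conclusion fails for $i=1,2,3$ because $\mu_1<b_1$, $\mu_3>0$, and $\mu_1>0$, respectively. This proves (2).

Let $Z=\{r>0:g(r,1)=0\}$. By homogeneity, it suffices to show that $Z$ is empty. Since surpluses are positive, $r$ and $1/r$ cannot both lie in $Z$. In particular, $1\notin Z$. We claim that

$$r,r'\in Z\quad\Longrightarrow\quad 1/(rr')\in Z. \tag{3}$$

Assume $r\ge r'$ and take the triple $(1,r,rr')$. Then $b_2=b_3=0$, so $f_1=\sigma(1,r)$ and $f_2=\sigma(r,rr')$. Also $b_1\le\sigma(1,rr')$. If $r\ge1$, this is at most $f_2$. If $r<1$, then $r'<1$, and it is at most $f_1$. In both cases (2) gives $g(1,rr')=0$, which proves (3).

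Suppose $Z$ is nonempty. By (3) it is closed under $r\mapsto r^{-2}$, so it contains arbitrarily large numbers $R$, together with $R^{-2}$ and $R^4$. Moreover $R^{-3}\notin Z$, since otherwise (3) would put $R^2$ in $Z$ alongside $R^{-2}$.

Take the triple $(R^{-4},R^{-1},1)$. From $R,R^4\in Z$ we get $b_3=f_3=0$, and from $R^{-3}\notin Z$ we get $f_1>0$. Therefore

$$f_2=\sigma(R^{-1},1),\qquad b_1=\sigma(R^{-4},1)>0,\qquad b_2\le\sigma(R^{-4},R^{-1})\le b_1 .$$

As $R$ grows, $f_2\sim d/R$ while $b_1+b_2=O(R^{-4})$. For large $R$ this contradicts (2). ∎

*Proof of Theorem 5.* Suppose some triple has $\sum_a f_a>\sum_a b_a$. By Lemma 4, $\kappa=\sum_a b_a/\sum_a f_a$ lies in $(0,1)$. The numbers $\mu_a=b_a-\kappa f_a$ sum to zero and satisfy $b_a-f_a<\mu_a<b_a$, contradicting Lemma 3.

Reversing the triple exchanges the two sums, so they are always equal:

$$g(x,y)+g(y,z)+g(z,x)=g(y,x)+g(z,y)+g(x,z)\qquad\text{for all }x,y,z>0.$$

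Let $z\to0$. By Lemma 2, the four terms involving $z$ tend to zero. Thus $g(x,y)=g(y,x)$, which means $s=s^*$. ∎

### 4.4 Free Riding

The *free riding index* of [1] is an author's share of the credit minus her share of the effort, which here is $s(p)-p$.

**Corollary 2.** *If a scale-free scheme guarantees stability for discrete budgets, then the largest free riding index occurring in its stable structures is*

$$\Lambda(d)=\max_{0\le p\le1}\left(\frac{1+p^d-(1-p)^d}{2}-p\right).$$

*We have $\Lambda(d)=0$ if and only if $d=2$, and $\Lambda(d)\to\frac12$ as $d\to\infty$.*

*Proof.* By Theorem 2 the scheme is $s^*$. Every $p\in(0,1)$ occurs, because in the two-agent game with coins $p$ and $1-p$ the only stable structure is the joint project.

The function $s^*(p)-p$ vanishes at $0$ and $1$, and vanishes identically when $d=2$. For $d\ne2$ its derivative at $0$ is $d/2-1\ne0$. Since it changes sign under $p\mapsto1-p$, its maximum is then positive. Finally, $s^*(p)-p\le\frac12$ for all $p$, and $s^*(p)\to\frac12$ as $d\to\infty$ for each fixed $p\in(0,1)$. ∎

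For example, when $d=3$ the index is $p(1-p)(1-2p)/2$, so $\Lambda(3)=1/(12\sqrt3)\approx4.8\%$.

## 5 Discussion

The stability of alphabetical ordering depends on each agent having a single project. With several projects, a small paper can serve as payment for a place on a large one. Among scale-free schemes, only the equal division of surplus ensures that such competition can always settle. Reporting efforts exactly is not enough, since proportional credit coincides with this scheme only for quadratic rewards.

Our counterexamples use only deviations that end whole relationships with outsiders, so they remain valid if abandoned co-authors do not retaliate. The proof of Theorem 3 does use retaliation. The counterexamples may also involve very different coin sizes and small relative improvements, and it would be interesting to know how close to stable the common conventions can be. We have not treated schemes that depend on absolute effort or seniority, or papers with more than two authors.

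## Appendix

We prove Lemma 1, starting with the construction of the large coins. The weights $M$ and $M'$ below produce a prescribed difference in gain. The weight $H$ provides a partner who is better than working alone but worse than either of them.

**Lemma 5.** *Let $s$ be continuous at $\frac12$. There is $\gamma\in(0,G/4)$ such that, for every $\tau\ge0$, there is a sequence of triples of weights $(M,M',H)$ with $M\to\infty$, $M'/M\to1$, $H\le2M$,*

$$g(M,M)-g(M,M')=\tau,$$

*and, for both $X\in\{M,M'\}$,*

$$\gamma M^d\le g(X,H)\le(G-\gamma)M^d,\qquad g(H,X)\ge\gamma M^d .$$

*Proof.* Let $\theta(t)=G-g(1,t)$, which tends to $0$ as $t\to1$. For $t\ne1$, strict convexity of $w\mapsto w^d$ gives

$$\theta(t)+t^d\theta(1/t)=2^{d-1}(1+t^d)-(1+t)^d>0. \tag{4}$$

Choose $\rho\in(1,2]$ so that $g(1,t)\ge G/2$ and $g(t,1)\ge G/2$ on $I=[1/\rho,\rho]$. By (4), $\theta$ is positive at uncountably many points of $I$. So for some $\gamma\in(0,G/4)$ the set $E=\{t\in I:\theta(t)\ge2\gamma\}$ is infinite.

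If $\tau=0$, fix $e\in E$, put $M'=M$ and $H=eM$, and let $M\to\infty$.

If $\tau>0$, use an accumulation point of $E$ to choose a sequence of distinct $e,e'\in E$ with $c=e/e'\to1$. By (4), after exchanging $e$ and $e'$ where necessary, $\theta(c)>0$. Put

$$M=(\tau/\theta(c))^{1/d},\qquad M'=cM,\qquad H=eM=e'M'.$$

Then $M\to\infty$ and $g(M,M)-g(M,M')=M^d\theta(c)=\tau$.

In both cases $H/X\in E$ for $X\in\{M,M'\}$. Hence $GX^d/2\le g(X,H)\le(G-2\gamma)X^d$ and $g(H,X)\ge GX^d/2$. Since $X/M\to1$, the required bounds hold after discarding finitely many terms. ∎

*Proof of Lemma 1.* After relabelling the agents and adding a constant to the bonuses, assume $m_3=0$ and $m_1,m_2\le0$.

For $k=1,2$, add a *layer* of four coins, using Lemma 5 with $\tau=-m_k$. Agent $k$ receives $M'$, the other two original agents each receive $M$, and a new agent, *helper $k$*, receives $H$ as her only coin. The game has five agents with at most three coins each, so it has a stable structure.

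Suppose original agents $a$ and $a'$ pair their coins of layer $k$. The gain of $a$ is a constant depending only on $a$ and the layer, plus $m_k$ if $a'=k$. If they pair their coins in both layers, then $a$ therefore gains $K_a+m_{a'}$, where $K_a$ does not depend on $a'$.

We take layer 1 far enough along its sequence for the estimates of Step 2 below, which do not involve the weights of layer 2. We then take layer 2 far enough along its sequence for Step 1. Fix a stable structure.

*Step 1: layer 2.* Measure gains in units of $M^d$, where $M$ belongs to layer 2, and let $o(1)$ refer to its sequence. Call a project *large* if it joins two coins of this layer. By continuity at $\frac12$, a large project between original agents gives each of them $G+o(1)$.

Every other project has surplus $o(1)$. By (R), a relationship with no large project thus gives each party $o(1)$. In a relationship with a large project, the other projects contain no coin of this layer, so they also give $o(1)$. Hence, up to $o(1)$, an agent's total gain is her gain from her large project, or zero if she has none.

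If no two original agents shared a large project, two of them would have none, and they would deviate to form one. So two original agents $i,j$ share a large project. The third, $\ell$, shares one with helper 2: otherwise both would have gain $o(1)$, and could deviate to gain at least $\gamma$ each.

It follows that $\ell$ gains at most $G-\gamma+o(1)$. She therefore strictly improves if she and $i$ drop all their projects and pair their coins in both layers, whether or not they also pair their side coins. Stability requires that $i$ does not improve, and the same argument applies to $j$. In the original units,

$$u_i\ge K_i+m_\ell+g^+(x_i,x_\ell),\qquad u_j\ge K_j+m_\ell+g^+(x_j,x_\ell). \tag{5}$$

*Step 2: layer 1.* Set aside the two projects of layer 2, and call the gains from the remaining projects *residual*. The unit $M^d$, the notation $o(1)$, and the word "large" now refer to layer 1.

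In layer 2, the gain of $i$ with $\ell$ would differ from her gain with $j$ by at most the constant $|m_2|$ in the original units. So (5) implies that her residual gain is at least $G-o(1)$. The same holds for $j$.

Suppose $i$ and $j$ do not share a large project. Their residual gains from their mutual relationship then sum to $o(1)$. Their other relationships contain no coin of layer 2, so the argument from (R) in Step 1 applies to those. At most one of $i,j$ has a large project with $\ell$, and any other large project of theirs is with helper 1. Their residual gains therefore sum to at most $2G-\gamma+o(1)$, a contradiction.

Thus $i$ and $j$ share a large project. If $\ell$ and helper 1 did not, both would have residual gain $o(1)$, again by (R). They could then form a large project, with $\ell$ dropping everything except her project with helper 2. Helper 2 is not hurt and keeps that project, so both deviators would improve. Hence $\ell$ and helper 1 share a large project.

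*Step 3: the side coins.* All coins of both layers are now accounted for, so at most one further joint project exists, and it uses two side coins. If it involves $\ell$, it is an entire relationship, and (R) gives (a). Finally, $u_i=K_i+m_j+v_i$ and $u_j=K_j+m_i+v_j$, so (5) gives (b). ∎
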